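# How Much Can a Data Cap Earn? Worst-Case Bounds for Congested Networks with Correlated Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ma and Xu proved that a congested Internet service provider gains no revenue from a data cap when users' values follow a power distribution and are independent of their demands. We determine how much of this conclusion survives when value and demand have an arbitrary joint density with bounded support. Under their exponential congestion model, a monopolist's best capped plan earns at most κ = 2.2775… times as much as the best plan made of a fixed fee and a per-unit fee. This constant is tight, even against menus of arbitrarily many such plans. For other congestion curves that slow all users proportionally, the worst monopoly factor is exactly 2.3102… over convex curves, and lies between 2.58 and 3 over all curves. A free competitor removes the constant bound. In the exponential model, the worst-case factor is ln(1/q₀) + 2 + o(1) as the competitor's congestion q₀ tends to zero.

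## I. Introduction

A capped data plan charges a fixed fee for an allowance and a per-unit fee for usage beyond it. Wang, Ma and Xu [1] asked what the allowance contributes when an Internet service provider (ISP) is subject to congestion. Their Theorem 3 shows that it contributes no revenue: the optimal cap and the optimal fixed fee are both zero. Their Theorem 4 says the same for welfare, so the ISP and its regulator should agree on pay-as-you-go pricing.

These theorems assume that a user's value per unit has distribution function $x^\beta$ and is independent of her demand. Independence is a strong assumption, since messaging, video streaming and business backup differ in both volume and value per byte. Without it, one would still like to know what an ISP can lose by giving up the cap.

A natural guess is a factor of two. The plan has two sources of income, and a flat rate and a per-unit fee can each imitate one of them. Congestion invalidates this argument, because the imitation admits traffic that the cap kept out and so lowers everyone's willingness to pay. It is not evident that any constant bound remains.

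In this paper, we compute the worst-case ratio between the revenue of the best capped plan and that of the best cap-free plan. We consider one ISP whose congestion scales all demands by a common factor, as in the revenue analysis of [1]. Users may have any joint density with bounded support. Our results are the following.

- For a monopolist with the exponential congestion curve of [1], the worst-case ratio is exactly $\kappa=2.2775\ldots$ (Section IV, Theorem 1). Cap-free pricing thus guarantees a fraction $1/\kappa\approx 0.439$ of the capped revenue, and no larger fraction.
- For a monopolist with any convex curve, the ratio is at most $1/(1-\Omega)=2.3102\ldots$, where $\Omega e^\Omega=1$. Linear curves make this bound tight. Over all curves, the worst case is between $1+e/(e-1)$ and $3$ (Theorem 2).
- Against a free provider with congestion $q_0$, the worst-case ratio is at least $2+\ln\frac1{1-e^{-q_0}}$ for every curve. For the exponential curve, this is tight up to an additive term that vanishes as $q_0\to0$ (Section V, Theorem 3).

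All of our lower bounds hold even if the ISP may replace its one capped plan by a menu of arbitrarily many cap-free plans.

## II. Related Work

The study of a fixed fee combined with a per-unit fee goes back to Oi [2]. In the marketing literature that scheme is a two-part tariff, and a capped plan is a three-part tariff. Bagh and Bhargava [3] showed that a few three-part tariffs can outperform a menu of two-part tariffs of any size. Fibich *et al.* [4] computed optimal three-part tariffs in several settings. Bhargava and Gangwar [5] gave conditions under which the allowance adds no profit. It is therefore known that an allowance can help. Our contribution is to determine how much it can help in a congested network, a question for which we know of no earlier worst-case bound.

Devanur *et al.* [6] studied the same two-dimensional user types, with correlation but without congestion, and gave a condition under which a deterministic price curve is optimal. Bergemann *et al.* [7] proved profit guarantees for two-part tariffs under regular values and convex production costs. Lahr *et al.* [8] showed, in a multi-good model, that menus of two-part tariffs without consumption caps are generically suboptimal. For congested systems, Bergquist and Elmachtoub [9] and Jalota *et al.* [10] bounded the loss from using static rather than dynamic prices. These works do not bound the ratio considered here.

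From a technical perspective, we take the model from [1], and we follow Roughgarden [11] in computing a worst case for each class of congestion functions. Our examples use two familiar devices from auction theory: equal-revenue distributions (see [12]) and the combination of groups on widely separated scales (see [13]). Proposition 3 uses Myerson's payment identity [14]. The main new ingredients are an inequality between fixed-fee revenue and traffic (Lemma 2) and a population that makes it tight (Proposition 2).

## III. Model

### A. Users, Plans and Congestion

A user has a desired demand $u>0$ and a value $v>0$ per unit. When the network runs at *speed* $z\in(0,1]$, she can consume at most $uz$.

**Assumption 1.** The *population* $\mu$ is a finite nonzero measure on types $(u,v)$, with a density and bounded support.

**Assumption 2.** Under data load $d$ the speed is $Z(d)$. The *congestion curve* $Z:[0,\infty)\to[0,1]$ is continuous and non-increasing, with $Z(0)=1$.

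Both assumptions are in force throughout. The revenue analysis of [1] uses achievable demand $ue^{-q}$ and congestion $q=d/c$, where $c$ is the capacity. This is the *exponential curve* $Z(d)=e^{-d/c}$. After rescaling the units and the capacity, any population becomes a probability measure on $[0,1]^2$, as in [1].

A free provider offers a fixed speed $z_0=e^{-q_0}\in[0,1)$, and hence utility $vuz_0$. The case $z_0=0$ is a *monopoly*.

A *plan* $\theta=(g,f,p)\in[0,\infty)^3$ charges $f+p(y-g)^+$ for $y$ units. A subscriber consumes $y=uz$ if $v\ge p$, and $y=\min\{uz,g\}$ otherwise. A user subscribes if
$$vy-f-p(y-g)^+\ge vuz_0. \tag{1}$$
A speed $z>z_0$ is an *equilibrium* if $z=Z(d)$, where $d$ is the subscribers' total usage. Since $d$ is non-decreasing in $z$, there is at most one equilibrium. We write $R(\theta)$ for the revenue there. If there is none, we set $R(\theta)=0$, since nobody pays for a speed $z\le z_0$.

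### B. Cap-Free Benchmarks

A plan is *cap-free* if $g=0$. This includes flat rates ($p=0$) and pay-as-you-go prices ($f=0$). A *menu* is any family of cap-free plans, from which each user picks her best. Equivalently, it is a nonnegative, non-decreasing, concave charge $T(y)$ for $y>0$.

**Definition 1.** Let $R^{\rm cap}$, $R^0$ and $R^{\rm menu}$ be the suprema of revenue over all plans, cap-free plans and menus, respectively. The *worst-case gains from a cap* are
$$\Gamma(Z,z_0)=\sup_\mu\frac{R^{\rm cap}}{R^0},\qquad \Gamma^{\rm menu}(Z,z_0)=\sup_\mu\frac{R^{\rm cap}}{R^{\rm menu}}.$$

In the notation of [1], $R^0=R_I^*(0)$ and $R^{\rm cap}=\sup_gR_I^*(g)$. Since $\Gamma^{\rm menu}\le\Gamma$, we prove upper bounds for $\Gamma$ and lower bounds for $\Gamma^{\rm menu}$.

### C. Nominal Load

It is convenient to measure traffic before the slowdown. We call $w=y/z$ the *nominal usage* and $S=d/z$ the *nominal load*. For $s\ge0$, let $\zeta(s)\in(0,1]$ be the unique solution of $z=Z(sz)$, and let $\psi=1/\zeta$. The equilibrium condition becomes $z=\zeta(S)$.

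A *schedule* is a nonnegative, non-decreasing, concave function $\tau$ on $(0,\infty)$. Its unit price $\tau(u)/u$ is non-increasing. Its buyers and its load are
$$B_\tau=\{(u,v):uv\ge\tau(u)\},\qquad S_\tau=\int_{B_\tau}u\,d\mu.$$
For $\tau(u)=F+Pu$ with $F,P\ge0$, we write $B(F,P)$ and $S(F,P)$. By Assumption 1, $S(F,P)$ is continuous and vanishes for large $P$.

**Lemma 1.**

(a) *The function $\psi$ is continuous and non-decreasing, $\psi(0)=1$, and $\psi(s)/s$ is non-increasing. For $n>0$, we have $\psi(s)\ge n$ if and only if $nZ(s/n)\le1$. If $Z$ is convex, then $\psi$ is concave.*

(b) *$R^{\rm menu}$ is the supremum over all schedules of*
$$\big(\zeta(S_\tau)-z_0\big)^+\int_{B_\tau}\tau(u)\,d\mu, \tag{2}$$
*and $R^0$ is the supremum over affine schedules.*

Lemma 1 removes the fixed point from the analysis. In nominal units, the set of buyers does not depend on the speed, and congestion only multiplies the revenue by a factor.

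For a non-decreasing function $\varphi:[0,\infty)\to(0,\infty]$, we define
$$\sigma_\varphi(n)=\inf\{s\ge0:\varphi(s)\ge n\},\qquad \Lambda_\varphi(M)=\int_0^M\frac{\sigma_\varphi(n)}{n}\,dn,$$
with $\inf\emptyset=\infty$. For the exponential curve, Lemma 1 gives
$$\sigma_\psi(n)=c\,(n\ln n)^+,\qquad \Lambda_\psi(M)=c\,(M\ln M-M+1)\quad\text{for }M\ge1. \tag{3}$$

## IV. The Gain from a Cap under Monopoly

In this section $z_0=0$. We first state the exact gain for the exponential curve. We then explain where the constant comes from and turn to other curves.

### A. The Exact Gain

**Theorem 1.** *Let $Z(d)=e^{-d/c}$ with $c>0$. For $M\ge1$, let $Y(M)\ge1$ solve $Y\ln Y=M\ln M-M+1$. Then*
$$\Gamma(Z,0)=\Gamma^{\rm menu}(Z,0)=\kappa:=\max_{M\ge1}\frac{1+M}{Y(M)}=2.2775\ldots$$
*The maximizer $M\approx1.661$ is the unique root of $Y(M)=M-1+\ln M$.*

Theorem 1 says that, under monopoly, the inequality $R_I^*(g)\le R_I^*(0)$ of [1] extends to all populations as $R_I^*(g)\le\kappa R_I^*(0)$, and with no smaller constant. Flat rates and pay-as-you-go prices are both cap-free. An intermediate cap can therefore earn more than the two optimal extremes added together.

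### B. Where the Constant Comes From

The upper bound rests on the following inequality.

**Lemma 2.** *Let $\varphi:[0,\infty)\to(0,\infty]$ be non-decreasing, and suppose that*
$$\int_{B(F,P)}(F+Pu)\,d\mu\le\varphi\big(S(F,P)\big)\quad\text{for all }F,P\ge0. \tag{4}$$
*Let $F_0>0$. Let $x$ be a measurable function on a set $A$ of types, with $x\le u$ and $vx\ge F_0$ on $A$. Put $M=F_0\,\mu(A)$ and $X=\int_Ax\,d\mu$. Then*
$$X\ge\Lambda_\varphi(M)\qquad\text{and}\qquad M\le2\varphi(X).$$

Lemma 2 says that if no cap-free plan earns much, a large income from fixed fees must come with substantial traffic. Otherwise many fee payers would be light users. A per-unit fee could then control congestion at little cost to them.

**Proposition 1.** *For every congestion curve,*
$$\Gamma(Z,0)\le\sup\left\{\frac{M+\psi(E)}{\psi\big(E+\Lambda_\psi(M)\big)}:\ M,E\ge0,\ \Lambda_\psi(M)<\infty\right\}. \tag{5}$$

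Roughly, $M$ is the nominal income from fixed fees and $E$ is the nominal traffic billed per unit. The next result supplies the examples.

**Proposition 2.** *Let $\chi:[0,\infty)\to(0,\infty)$ be concave and continuously differentiable, with $\chi'>0$ and $\chi\le\psi$. For every $M$ in the range of $\chi$,*
$$\Gamma^{\rm menu}(Z,0)\ge\frac{1+M}{\psi\big(\Lambda_\chi(M)\big)}.$$

The population behind Proposition 2 has three groups.

- *Light users* all have the same total value. Their demands make Lemma 2 tight.
- *Premium users* are rare, with very large demand and very large value.
- *Bulk users* are rare, with very large demand and moderate value. Their values trace the marginal congestion cost $\chi'$.

A capped plan takes almost the entire value of the first two groups and keeps the bulk traffic out. A menu that attracts any light user must sell cheaply to premium users. A menu that raises more from the light users also admits bulk traffic, and the slowdown cancels the extra income. When $\chi=\psi$ is admissible, the resulting bound matches (5) at $E=0$.

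### C. Other Congestion Curves

**Theorem 2.** *Let $\Omega=0.5671\ldots$ solve $\Omega e^\Omega=1$.*

(a) *Every curve satisfies $2\le\Gamma^{\rm menu}(Z,0)\le\Gamma(Z,0)\le3$. For $Z\equiv1$, both gains equal $2$.*

(b) *Every convex curve satisfies $\Gamma(Z,0)\le1/(1-\Omega)=2.3102\ldots$. For $Z(d)=(1-d/c)^+$, both gains equal this bound.*

(c) *For every $\varepsilon>0$, some curve has $\Gamma^{\rm menu}(Z,0)\ge\big(1+\frac e{e-1}\big)/(1+\varepsilon)$.*

Part (a) shows that the excess of $\kappa$ over two is caused by congestion. The linear curve in (b) arises from $z=1/(1+q)$ when $q=d/(c-d)$ is the mean number of jobs in an M/M/1 queue. The curve in (c) approximates a hard capacity limit. Since $1+e/(e-1)>2.58$, convexity cannot be dropped from (b).

### D. Independence and Welfare

Two short observations, proved by standard arguments, put these bounds in context.

**Proposition 3.** *Let $z_0=0$.*

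(a) *If $Z$ is convex and $\mu$ is a product measure, no plan earns more than the supremum of the pay-as-you-go revenues.*

(b) *For every $Z$, $\mu$ and plan, some pay-as-you-go price yields at least the same welfare $\int vy\,d\mu$.*

By (a), the gain in Theorem 1 requires dependence between value and demand. Changing the value distribution alone cannot produce it. By (b), dependence does not affect the welfare optimality of pay-as-you-go pricing. The agreement between the revenue and welfare objectives found in [1] therefore relies on independence.

## V. The Gain from a Cap against a Free Provider

We now allow $z_0>0$. The gain is then controlled by the ISP's speed advantage.

**Proposition 4.** *For every curve and every $z_0\in[0,1)$, a plan with equilibrium speed $z>z_0$ satisfies*
$$R(\theta)\le\Big(3+\ln\frac z{z-z_0}\Big)R^0.$$

The next theorem shows that the logarithm is necessary.

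**Theorem 3.** *Let $z_0=e^{-q_0}\in(0,1)$ and $\ell=\ln\frac1{1-z_0}$.*

(a) *Every curve satisfies $\Gamma^{\rm menu}(Z,z_0)\ge2+\ell$. For $Z\equiv1$, both gains equal $2+\ell$.*

(b) *For the exponential curve and $\ell>3$,*
$$2+\ell\le\Gamma^{\rm menu}(Z,z_0)\le\Gamma(Z,z_0)\le2+\ell+\frac4{\ell-3}.$$
*In particular, both gains are $\ln(1/q_0)+2+o(1)$ as $q_0\to0$.*

The reason for the logarithm is that a free provider separates two decisions. A subscriber buys an extra unit whenever $v\ge p$. She subscribes, however, only if her average price is at most $v(1-z_0/z)$. The allowance lets the ISP exploit this gap with an average price that rises with volume. Under a menu, the average price cannot rise.

For independent users, the simulations of [1] indicate that a better free alternative strengthens the pull towards pay-as-you-go pricing. In the worst case over correlated users, a better free alternative makes the advantage of keeping a cap arbitrarily large.

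## VI. Conclusions

In this paper, we measured how far the revenue optimality of a zero cap extends beyond independent users. Under the exponential curve, it survives in a monopoly up to the exact factor $\kappa$. It fails by an unbounded, logarithmic factor as a free competitor becomes uncongested.

These are worst-case statements. The examples use widely separated types and do not estimate the gain in a typical market. We have also not determined the worst monopoly factor over all curves, which lies between $1+e/(e-1)$ and $3$.

## Appendix

Multiplying all values and fees by a constant multiplies all revenues by that constant. When proving an upper bound on $\Gamma$, we may therefore assume $R^0=1$. By Lemma 1, condition (4) then holds with $\varphi=1/(\zeta-z_0)^+$, which equals $\psi$ in a monopoly.

**Proof of Lemma 1:** (a) The function $z-Z(sz)$ is strictly increasing in $z$ and non-decreasing in $s$. Hence $\zeta$ is non-increasing, and $\zeta(s)\le1/n$ if and only if $Z(s/n)\le1/n$.

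Suppose that $s<s'$ and $s\zeta(s)>s'\zeta(s')$. Applying $Z$ gives $\zeta(s)\le\zeta(s')$, a contradiction. So $\psi(s)/s$ is non-increasing. The two monotonicity properties give continuity at every $s>0$. At zero, $\zeta(s)=Z(s\zeta(s))\to1$.

If $Z$ is convex, so is its perspective $(s,n)\mapsto nZ(s/n)$. The set $\{(s,n):0<n\le\psi(s)\}$ is then convex, so $\psi$ is concave.

(b) Under a concave charge $T$, the utility $vy-T(y)$ is convex in $y$. Almost every user therefore either consumes $uz$ or buys nothing. She buys when $uv(z-z_0)\ge T(uz)$. With $\tau(u)=T(uz)/(z-z_0)$, the buyers are $B_\tau$, the speed is $\zeta(S_\tau)$, and the revenue is (2).

Conversely, given $\tau$ with $z=\zeta(S_\tau)>z_0$, the charge $T(y)=(z-z_0)\tau(y/z)$ has equilibrium $z$. Both maps preserve affine functions. ∎

**Proof of Theorem 1:** We use Propositions 1 and 2, which are proved below. The capacity cancels from both bounds, so let $c=1$. Write $\sigma$ and $\Lambda$ for $\sigma_\psi$ and $\Lambda_\psi$. By (3), $Y(M)=\psi(\Lambda(M))$.

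*The maximum.* We have $Y'=\ln M/(1+\ln Y)$. The derivative of $(1+M)/Y$ therefore has the sign of
$$D(M)=Y(1+\ln Y)-(1+M)\ln M=Y-(M-1+\ln M).$$
Since $\sigma(M/e)\le\Lambda(M)$, we have $Y\ge M/e$. Hence $Y'\le1$ and $D'\le-1/M$. As $D(1)=1$, the function $D$ has exactly one root, and that root is the maximizer. Also, $\Lambda(3/2)<0.109<\sigma(10/9)$, so $\kappa\ge9/4$.

*Lower bound.* The function $\psi$ is concave and unbounded, with $\psi'=1/(1+\ln\psi)>0$. Proposition 2 with $\chi=\psi$ gives $\Gamma^{\rm menu}\ge\kappa$.

*Upper bound.* For $M\le1$, the ratio in (5) is at most $2$. For $M\ge1$, put $m=\psi(E)\ge1$, so that $E=\sigma(m)$. It suffices to show that
$$\sigma\Big(\frac{M+m}\kappa\Big)\le\sigma(m)+\Lambda(M). \tag{6}$$

If $M\ge5$, then $M\ln M\ge2(M-1)$, which means $\sigma(M)/2\le\Lambda(M)$. As $\sigma$ is convex and non-decreasing and $\kappa\ge2$, the left side of (6) is at most $\sigma(M)/2+\sigma(m)/2$. So (6) holds.

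If $1\le M\le5$, then (6) holds at $m=1$ by the definition of $\kappa$. Moreover, $(M+m)/\kappa\le6m/\kappa\le em$. The derivative of the left side in $m$ is thus at most $(2+\ln m)/\kappa$. This is at most $1+\ln m$, the derivative of the right side. So (6) holds for all $m\ge1$. ∎

**Proof of Lemma 2:** Assume $M>0$. For $0<n<M$, let
$$\xi(n)=\min\big\{t:F_0\,\mu(A\cap\{x\le t\})\ge n\big\}.$$
This quantile function is positive and non-decreasing, and $\int_0^M\xi(n)\,dn=F_0X$. We claim that
$$\varphi\big(n\xi(n)/F_0\big)\ge n. \tag{7}$$

Fix $n$, and put $t=\xi(n)$ and $s=nt/F_0$. For $P\ge0$, consider the affine schedule with fixed fee $(F_0-Pt)^+$ and slope $P$. Let $S_P$ be its load.

If $P\le F_0/t$, every user of $A$ with $x\le t$ buys. Indeed, she has $v\ge F_0/t\ge P$, and so
$$(v-P)u\ge(v-P)x\ge F_0-Pt.$$
These users have mass at least $n/F_0$. The total payment is therefore at least $(F_0-Pt)n/F_0+PS_P=n+P(S_P-s)$.

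If $P>F_0/t$, the total payment is $PS_P$, and the same lower bound holds because $Ps>n$. By (4),
$$n+P(S_P-s)\le\varphi(S_P)\quad\text{for all }P\ge0.$$
If $S_0\le s$, take $P=0$. Otherwise $S_P=s$ for some $P$, since $S_P$ is continuous and eventually zero. In both cases (7) follows.

By (7), $\xi(n)/F_0\ge\sigma_\varphi(n)/n$. Integrating gives $X\ge\Lambda_\varphi(M)$. Finally, $\frac M2\xi(\frac M2)\le\int_{M/2}^M\xi\le F_0X$, so (7) at $n=M/2$ gives $\varphi(X)\ge M/2$. ∎

**Proof of Proposition 1:** Let $R^0=1$. We use the following consequence of (4) and the monotonicity of $\psi(s)/s$.

(∗) *If an affine schedule has load $S'\ge E>0$ and total payment at least $rS'$, then $rE\le\psi(E)$.*

Take a plan with equilibrium $z$ and nominal load $S$. Put $G=g/z$ and $F=f/z$. Its revenue is $\Pi/\psi(S)$, where $\Pi$ is the integral of $F+p(w-G)^+$ over the subscribers. It suffices to find $M,E\ge0$ with
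$$\Pi\le M+\psi(E),\qquad S\ge\Lambda_\psi(M)+E. \tag{8}$$
Below, Lemma 2 is not needed if $F=0$, and (∗) is not needed if $E=0$.

*Case 1: $F\le pG$.* Let $A$ be the set of subscribers, and put
$$x=\min\{w,G\},\qquad M=F\mu(A),\qquad E=\int_A(w-G)^+d\mu.$$
We have $vx\ge F$ on $A$. This follows from (1) when $w\le G$, and from $v\ge p$ when $w>G$. Lemma 2 gives $S-E\ge\Lambda_\psi(M)$.

Everyone who exceeds the cap has $v\ge p$, so $S(0,p)\ge E$. By (∗), $pE\le\psi(E)$. Since $\Pi=M+pE$, we obtain (8).

*Case 2: $F>pG$.* A user with $v<p$ obtains nominal utility at most $vG-F<0$. Hence all subscribers have $w=u$. Let $A$ contain the subscribers with $u\le G$, and let $A'$ contain the others. Put
$$M=F\mu(A),\qquad E=\int_{A'}u\,d\mu,\qquad O=\int_{A'}(F-pG+pu)\,d\mu.$$
Lemma 2 with $x=u$ gives $S-E\ge\Lambda_\psi(M)$.

Consider the schedule $F-pG+pu$. Its buyers with $u>G$ are exactly $A'$. Its unit price decreases in $u$, so each of its other buyers pays at least $O/E$ per unit. By (∗), $O\le\psi(E)$. Since $\Pi=M+O$, we obtain (8). ∎

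Our examples are easiest to describe as measures without densities. The next lemma turns them into populations. Call a measure $\beta$ with $0\le\beta\le\mu$ a *response* to $\tau$ if $\beta$ is concentrated on $\{uv\ge\tau(u)\}$ and $\mu-\beta$ is concentrated on $\{uv\le\tau(u)\}$. A response may thus break ties in any way.

**Lemma 3.** *Let $\mu$ be a finite nonzero measure with compact support in $(0,\infty)^2$. Let $\mu^h$ be its convolution with the uniform distribution on $[0,h]^2$. Suppose that every schedule $\tau$ and every response $\beta$ satisfy*
$$\Big(\zeta\big({\textstyle\int}u\,d\beta\big)-z_0\Big)^+\int\tau\,d\beta\le C.$$
*Then $\limsup_{h\to0}R^{\rm menu}(\mu^h)\le C$.*

**Proof of Lemma 3:** Take any sequence $h\to0$ and schedules $\tau_h$. Let $\beta_h$ be the restriction of $\mu^h$ to $B_{\tau_h}$. Truncating each $\tau_h$ at one constant larger than every $uv$ in the supports changes neither buyers nor payments. The schedules are then uniformly bounded, and uniformly Lipschitz on compact subsets of $(0,\infty)$.

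Along a subsequence, $\tau_h$ converges locally uniformly to a schedule $\tau$, and $\beta_h$ converges weakly to some $\beta\le\mu$. The identities
$$\int(\tau_h-uv)^+d\beta_h=0,\qquad\int(uv-\tau_h)^+d(\mu^h-\beta_h)=0$$
pass to the limit, so $\beta$ is a response to $\tau$. The loads and payments converge as well. The claim follows from (2) and the continuity of $\zeta$. ∎

**Proof of Proposition 2:** Write $\sigma=\sigma_\chi$, $\Lambda=\Lambda_\chi$ and $b=\chi(0)$. Thus $\sigma=0$ on $[0,b]$ and $\sigma=\chi^{-1}$ on $[b,M]$. Define $x(0)=0$ and
$$x(n)=\frac{\sigma(n)}n,\qquad I(n)=\sigma(n)-\Lambda(n)=\int_0^n\big(x(n)-x(m)\big)\,dm.$$
Since $\chi$ is concave and $b>0$, the ratio $s/\chi(s)$ is strictly increasing. Hence $x$ and $I$ are continuous, vanish on $[0,b]$, and increase strictly on $[b,M]$.

For large $k$, let $\mu_k$ consist of the following groups.

| Group | Mass | Demand $u$ | Value $v$ |
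|---|---|---|---|
| Light, $m\in[0,M]$ | $dm$ | $x(m)+1/k$ | $1/u$ |
| Bulk, $j\in[b,M]$ | $k^{-2}\,dI(j)$ | $k^2$ | $\chi'(\sigma(j))$ |
| Premium | $k^{-4}$ | $k^2$ | $k^2$ |

We take $k\ge2$ so large that $x(M)+1<k^2$ and all bulk values lie in $(k^{-2},k)$. Constants in $O(\cdot)$ depend only on $\chi$ and $M$.

*Step 1: the income of a menu.* We show that every schedule $\tau$ and response $\beta$ satisfy
$$\int\tau\,d\beta\le\psi\Big(\int u\,d\beta\Big)+O(1/k). \tag{9}$$
The premium users have total value $1$, so (9) holds if nobody else buys. Otherwise, some buyer has $u\le k^2$ and $v\le k$. Then $P:=\tau(k^2)/k^2\le k$, and the premium users pay at most $1/k$ in total.

Let $n$ be the mass of the light buyers, and let $a$ be the integral of $x$ over them. Choose $j\in[b,M]$ so that the bulk buyers have load $I(j)$. Put $s=a+I(j)$, which is at most $\int u\,d\beta$.

If $n>0$, let $\bar u$ be the largest demand in the support of the light buyers. Then $\bar u\ge x(n)+1/k$ and $\tau(\bar u)\le1$. By concavity, the slope of $\tau$ to the left of $\bar u$ is at least
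$$\frac{\tau(k^2)-\tau(\bar u)}{k^2-\bar u}\ge P-k^{-2}.$$
A light buyer with index $m$ therefore pays at most $1-P\big(x(n)-x(m)\big)+x(M)/k^2$. The bulk buyers pay $PI(j)$. Summing over the groups gives
$$\int\tau\,d\beta\le n+P\big(s-\sigma(n)\big)+O(1/k), \tag{10}$$
which also holds if $n=0$.

Next we show that $s$ lies between $\sigma(n)$ and $\sigma(j)$. There are two cases.

- Suppose $\tau=1$ at no more than one point of $[1/k,k^2]$. Then the light buyers are those with the smallest demands, so $s=\Lambda(n)+I(j)$. The claim follows because $\sigma=\Lambda+I$ and both summands are non-decreasing.
- Otherwise, concavity and monotonicity force $\tau(k^2)=1$. Then $P=k^{-2}$, all bulk users buy, and $j=M$. Since $\Lambda(n)\le a\le\Lambda(M)$, we get $\sigma(n)\le s\le\sigma(M)$.

Bulk values are continuous and non-increasing in the index, and $I$ is strictly increasing on $[b,M]$. Hence $j>b$ implies $P\le\chi'(\sigma(j))$, and $j<M$ implies $P\ge\chi'(\sigma(j))$. This has two consequences.

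- If $s>\sigma(n)$, then $\sigma(j)\ge s>0$. So $j>b$ and $P\le\chi'(s)$.
- If $s<\sigma(n)$, then $\sigma(j)\le s<\sigma(M)$. So $j<M$ and $P\ge\chi'(s)$.

In all cases, concavity of $\chi$ gives
$$P\big(s-\sigma(n)\big)\le\chi'(s)\big(s-\sigma(n)\big)\le\chi(s)-\chi(\sigma(n))\le\psi(s)-n.$$
Together with (10), this proves (9). Since $\psi\ge1$, Lemma 3 gives $\limsup_{h\to0}R^{\rm menu}(\mu_k^h)\le1+O(1/k)$.

*Step 2: the income of a capped plan.* Take the nominal parameters
$$G=x(M)+1,\qquad F=1-1/k,\qquad p=k^2-1.$$
In a monopoly, the users' nominal choices under the plan $(zG,zF,p)$ do not depend on $z$. If $S$ is the resulting nominal load, then choosing $z=\zeta(S)$ makes $z$ the equilibrium.

The light users strictly prefer to subscribe and stay below the cap. They pay $M-O(1/k)$ in nominal terms and contribute load $\Lambda(M)+O(1/k)$. The premium users have $v>p$ and strictly prefer to subscribe. They pay $1-O(k^{-2})$ and contribute load $k^{-2}$. The bulk users have $v<p$, so they contribute load at most $GI(M)/k^2$, whether or not they subscribe.

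These strict inequalities persist in $\mu_k^h$ for small $h$. Hence
$$\liminf_{h\to0}R^{\rm cap}(\mu_k^h)\ge\frac{1+M-O(1/k)}{\psi\big(\Lambda(M)+O(1/k)\big)}.$$
Letting $k\to\infty$ completes the proof. ∎

**Proof of Theorem 2:** (a) For the lower bound, apply Proposition 2 with $\chi(s)=1-\varepsilon e^{-s}$ and $M=1-\varepsilon$, and let $\varepsilon\to0$. The upper bound is Proposition 4 with $z_0=0$. If $Z\equiv1$, then $\psi\equiv1$, and $\Lambda_\psi(M)<\infty$ forces $M\le1$. The bound (5) then equals $2$.

(b) Consider a pair $(M,E)$ in (5). If $M\le1$, the ratio is at most $2$. Otherwise $E+\Lambda_\psi(M)>0$. Let $a+bs$ be a supporting line of the concave function $\psi$ at this point, so that $a\ge1$ and $b\ge0$. The ratio is at most
$$\frac{M+a+bE}{a+b\Lambda_\psi(M)+bE}.$$
This is at most $2$ if $M\le a$. Otherwise, put $r=M/a>1$. Since $b\sigma_\psi(n)\ge n-a$ for $n<M$, we have $b\Lambda_\psi(M)\ge a(r-1-\ln r)$. The ratio is therefore at most $(1+r)/(r-\ln r)$.

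The derivative of this last expression has the sign of $1/r-\ln r$. Its maximum is at $r=1/\Omega$, where it equals $1/(1-\Omega)$.

For the linear curve, $\psi(s)=1+s/c$, and $\psi(\Lambda_\psi(M))=M-\ln M$ for $M\ge1$. Proposition 2 with $\chi=\psi$ and $M=1/\Omega$ gives equality.

(c) Let $Z$ equal $1$ on $[0,1]$, vanish on $[1+\varepsilon,\infty)$, and be linear in between. Then $s\zeta(s)<1+\varepsilon$, so $\psi(s)\ge\max\{1,s/(1+\varepsilon)\}$. Put
$$b=\frac1{e-1},\qquad\chi(s)=b+\frac{(1-b)s}{1+\varepsilon},\qquad M=eb.$$
Then $\chi\le\psi$, and
$$\Lambda_\chi(M)=\frac{1+\varepsilon}{1-b}\int_b^{eb}\Big(1-\frac bn\Big)dn=1+\varepsilon.$$
Since $\psi(1)=1$, Lemma 1 gives $\psi(1+\varepsilon)\le1+\varepsilon$. Now apply Proposition 2. ∎

**Proof of Proposition 3:** Fix a plan with nominal load $S$, and set $w=0$ for non-subscribers.

(a) Let $\mu=\mu_u\times\mu_v$. For fixed $u$, the user's optimal nominal utility is convex in $v$, vanishes at $v=0$, and has slope $w\in[0,u]$. So there is a measure $\alpha_u$ of mass at most $u$ such that, for almost every $v$, she uses $\alpha_u[0,v]$ and pays $\int_{[0,v]}P\,d\alpha_u(P)$ in nominal terms.

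The measure $\alpha=\int\alpha_u\,d\mu_u\big/\int u\,d\mu_u$ has mass at most one. By independence, $S=\int S(0,P)\,d\alpha$, and the total nominal payment is $\int PS(0,P)\,d\alpha$.

Let $r$ be the supremum of the pay-as-you-go revenues. Then $PS(0,P)\le r\psi(S(0,P))$ for every $P$. Jensen's inequality, with the missing mass of $\alpha$ placed at load zero, bounds the nominal payment by $r\psi(S)$. The revenue is thus at most $r$.

(b) Choose $P$ with $S(0,P)=S$. This price induces the same speed as the plan. Integrating $(v-P)(u\mathbf 1_{\{v\ge P\}}-w)\ge0$ shows that its welfare is at least as large. ∎

**Proof of Proposition 4:** Let $R^0=1$, $\varphi=1/(\zeta-z_0)^+$ and $\delta=1-z_0/z$. Let $S$ be the plan's nominal load, so that $\varphi(S)=1/(z-z_0)$. Write $R(\theta)=L+O$, where $L$ is the income from fixed fees and $O$ is the income from usage above the cap. By (1) and $w\le u$, each subscriber pays at most $vw(z-z_0)$.

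If $f>0$, apply Lemma 2 to the subscribers with $x=w$ and $F_0=f/(z-z_0)$. This gives
$$L\le2,\qquad S\ge\Lambda_\varphi\Big(\frac L{z-z_0}\Big). \tag{11}$$
Both inequalities are trivial if $f=0$.

Let $A'$ be the set of subscribers who exceed the cap. Each has $w=u$ and $v\ge p$, and contributes at most $u\min\{pz,\,v(z-z_0)\}$ to $O$. Let $E=\int_{A'}u\,d\mu\le S$, and assume $E>0$, since otherwise $O=0$. Let $\nu(s)$, for $0<s\le E$, be the left-continuous decreasing rearrangement of $v$ with respect to $u\,d\mu$ on $A'$.

We have $S(0,\nu(s))\ge s$. By continuity, some price $P\ge\nu(s)$ has load exactly $s$. Hence (4) gives $s\nu(s)\le\varphi(s)$. In particular, $pE\le\varphi(E)\le\varphi(S)$, which means $pzE\le1/\delta$. Substituting $s=tE$ and using $\varphi(tE)\le\varphi(tS)$, we obtain
$$O\le\int_0^E\min\{pz,(z-z_0)\nu(s)\}\,ds\le\int_0^1\min\Big\{\frac1\delta,\frac{a(t)}t\Big\}dt,\qquad a(t):=\frac{z-z_0}{\zeta(tS)-z_0}. \tag{12}$$
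Since $a(t)\le1$, we have $O\le1+\ln(1/\delta)$. Adding $L\le2$ completes the proof. ∎

**Proof of Theorem 3:** Put $\delta_0=1-z_0=e^{-\ell}$.

(a) First let $Z\equiv1$. Fix $0<\varepsilon<z_0$ and a large $k$. Take a unit mass of light users at $(u,v)=(1,1/\delta_0)$. Add heavy users indexed by $t\in[\delta_0,1-\varepsilon]$, with
$$u=\frac2{1-t},\qquad v=\frac{kt}{\delta_0}.$$
Choose their mass so that those with index at least $t$ have total demand $1/(kt)$. This puts an atom at $t=1-\varepsilon$.

Consider the plan $g=2$, $f=1-\varepsilon$, $p=(1-\varepsilon)k$. A light user gains $\varepsilon$ over the free provider. A heavy user has $v>p$ and exceeds the cap by $tu$. She gains $\varepsilon ktu-f$, which is positive for large $k$. So everyone subscribes, and the revenue is at least
$$(1-\varepsilon)\Big(1+1+\int_{\delta_0}^{1-\varepsilon}\frac{dt}t\Big)=(1-\varepsilon)\big(2+\ell+\ln(1-\varepsilon)\big).$$
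The three terms on the left come from the light users, the atom and the remaining heavy users.

Now take any schedule $\tau$ and response $\beta$, with revenue $\delta_0\int\tau\,d\beta$. If some light users buy, then $\delta_0\tau(u)\le u$ for all $u\ge1$. The revenue is then at most $1+1/(k\delta_0)$. Otherwise, if $\beta\neq0$, let $t$ be the least index in its support. Every buyer pays at most $kt$ per unit, and the load is at most $1/(kt)$. The revenue is then at most $1$.

Smooth the measure as in Lemma 3. The strict inequalities for the capped plan hold uniformly on the compact support, so both revenue bounds persist up to an error that vanishes as $h\to0$.

For a general curve, also multiply the smoothed population by a small $\lambda>0$. The speed at full participation tends to $1$ as $\lambda\to0$. For small $\lambda$, full participation therefore remains the equilibrium of the capped plan, and its revenue divided by $\lambda$ tends to the uncongested value. By (2), congestion cannot increase $R^{\rm menu}$. Letting $\lambda\to0$, $h\to0$, $k\to\infty$ and $\varepsilon\to0$, in that order, gives $\Gamma^{\rm menu}\ge2+\ell$.

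For the upper bound when $Z\equiv1$, note that $\varphi\equiv1/\delta_0$. The second inequality of (11) then forces $L\le1$, and (12) gives $O\le1+\ell$.

(b) We keep the notation of the proof of Proposition 4. Rescale $\mu$ so that $c=1$, and then rescale values so that $R^0=1$. Let $\eta=(z-z_0)/\delta_0\in(0,1]$. Since $\ell>3$, we have $z>0.95$. Therefore
$$\zeta(s)=e^{-s\zeta(s)}\ge1-s,\qquad S=\frac{\ln(1/z)}z\le\frac{1-z}{z^2}\le2\delta_0(1-\eta). \tag{13}$$

*Fixed fees.* By (13), $\sigma_\varphi(n)\ge\delta_0-1/n$. If $L>1$, then (11) and $z-z_0\le\delta_0$ give
$$S\ge\int_{1/\delta_0}^{L/\delta_0}\Big(\delta_0-\frac1n\Big)\frac{dn}n=\delta_0\int_1^L\frac{m-1}{m^2}\,dm\ge\frac{\delta_0(L-1)^2}8,$$
where the last step uses $L\le2$. With (13), this shows that $L\le1+4\sqrt{1-\eta}$ in all cases.

*Usage above the cap.* By (13), $\zeta(tS)-z_0\ge\delta_0\big(1-2t(1-\eta)\big)$. Multiplying by $a(t)/\delta_0$ and using $a(t)\le1$ gives $a(t)\le\eta+2t(1-\eta)$. Also, $\delta\ge\eta\delta_0$. Hence (12) gives
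$$O\le2(1-\eta)+\int_0^1\min\Big\{\frac1{\eta\delta_0},\frac\eta t\Big\}dt=2(1-\eta)+\eta(1+\ell)+2\eta\ln\frac1\eta.$$
Since $\eta\ln(1/\eta)\le1-\eta$, this is at most $1+\ell-(\ell-3)(1-\eta)$.

With $r=\sqrt{1-\eta}$, we conclude that
$$L+O\le2+\ell+4r-(\ell-3)r^2\le2+\ell+\frac4{\ell-3}.$$
Finally, $\ell=\ln(1/q_0)+O(q_0)$ as $q_0\to0$. ∎
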